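# Exact solution of the metric traveling salesman problem after a constant-factor perturbation of weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the traveling salesman problem in a connected undirected graph with positive rational weights, a tour being a closed walk through all vertices. We prove that in polynomial time one can increase each weight by a factor of at most 322 and exhibit a tour that is exactly optimal for the new weights. For integer weights the factor 11 is achieved in time polynomial in the size of the graph and the largest weight. It follows that every finite rational metric lies within a constant factor of another metric that can be constructed, together with an optimal Hamiltonian cycle for it, in polynomial time. No stability of the instance is assumed.

The same method approximates $1-r$ within a factor of 36, where $r$ is the accuracy radius of a given optimal closed walk. Unless P = NP, the perturbation factor for closed walks cannot be lowered below $1+2/e$, and no constant factor is possible for closed walks in directed graphs.

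**Keywords:** traveling salesman problem, sensitivity analysis, accuracy radius, certified algorithm, perturbation resilience.

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n\ge1$ edges and positive rational weights $w(e)$. For $A\subseteq E$ write $w(A)=\sum_{e\in A}w(e)$. A *tour* is a closed walk that visits every vertex. We identify it with the vector $x\in\mathbf Z_+^E$ of its edge multiplicities, so a tour is a vector with even degrees and connected spanning support. The problem

$$\min\{w\cdot x:\ x \text{ is a tour}\} \tag{1}$$

is the graphical form of the metric traveling salesman problem (Cornuéjols et al., 1985).

Libura (2000) regards the weights of such a problem as estimates. If their relative accuracy is $\delta\in[0,1)$, then the true vector belongs to

$$B_\delta(w)=\{c:\ |c(e)-w(e)|\le\delta\, w(e),\ e\in E\}.$$

He starts from an optimal solution and studies its *accuracy radius*, the supremum of those $\delta$ for which it stays optimal throughout $B_\delta(w)$. For an NP-hard problem this analysis can begin only after the hard work has been done. Yet the inaccuracy of the data suggests asking for less, since any vector in the box may be the true one. We therefore study the following question:

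*Is there a constant $\delta<1$ such that a tour optimal for at least one vector in $B_\delta(w)$ can always be found in polynomial time?*

Following Makarychev and Makarychev (2020), call a tour *$\gamma$-certified* if it is optimal for some $c$ with $w\le c\le\gamma w$. After rescaling, this is the property in our question, with $\delta=(\gamma-1)/(\gamma+1)$. If $x$ is $\gamma$-certified, then

$$w\cdot(x-x')^+\le\gamma\; w\cdot(x'-x)^+\quad\text{for every tour }x'. \tag{2}$$

In particular, $x$ is a $\gamma$-approximate solution. But (2) says much more, because the common part of the two tours cancels. No part of $x$, however small, can be replaced at less than $1/\gamma$ of its weight.

Approximation algorithms need not have this property. Take a cycle with at least four edges, and add a path of six edges parallel to each of them. Give weight 2 to one edge of the cycle and to one edge of each path, and weight 1 to the rest. The unit edges form the minimum spanning tree, and the other edges form its cheapest parity correction. The closed walk of Christofides (1976) therefore uses every edge once. It is optimal for no positive weights at all, since the original cycle can be deleted from it.

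We answer the question affirmatively. A 322-certified tour, together with the weights $c$, can be found in polynomial time. For integer weights an 11-certified tour can be found in time polynomial in $n$ and the largest weight. When $w$ is a metric, the perturbed weights can be taken to be a metric and the tour to be a Hamiltonian cycle.

The closest earlier results concern instances that are stable in the sense of Bilu and Linial (2012), which amounts to having a large accuracy radius. Mihalák et al. (2011) solve 1.8-stable metric instances in polynomial time, and Angelidakis (2018) shows that the subtour relaxation is exact on them. These results give no guarantee for other instances. Certified algorithms, which must handle every instance, are known for cut, clustering and independent set problems (Makarychev and Makarychev, 2020, Angelidakis et al., 2019). We know of no earlier one with a constant factor for the traveling salesman problem. Work on interval weights (Ganesh et al., 2020, Klasing et al., 2026) bounds the cost of a solution in terms of the optimum and the regret, rather than proving it optimal in some scenario.

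The paper is arranged as follows. Section 2 encloses the nonlinear part of (1) between two linear functions. Section 3 derives the algorithms from these envelopes, and Section 4 derives bounds for the accuracy radius. Section 5 gives lower bounds on the attainable factor.

## 2. Linear envelopes of the connection cost

In this section $u$ is an arbitrary vector of positive rational weights. A set of edges is *even* if it has even degree at every vertex. A *connector* of $A\subseteq E$ is a set $T\subseteq E\setminus A$ such that $(V,A\cup T)$ is connected. Let $m_u(A)$ be the minimum weight of a connector of $A$.

If $P$ is even and $T$ is a connector of $P$, then $x(P,T)=\mathbf 1_P+2\cdot\mathbf 1_T$ is a tour. Conversely, every tour $x$ satisfies $x\ge x(P,T)$, where $P$ consists of the edges of odd multiplicity and $T$ of those of positive even multiplicity. Hence

$$\min_x u\cdot x=\min_{P\text{ even}}\big(u(P)+2m_u(P)\big). \tag{3}$$

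A linear function with coefficients of arbitrary signs can be minimized over the even subsets of a graph in polynomial time (Edmonds and Johnson, 1973). The whole difficulty of (3) thus lies in the term $m_u(P)$.

For $t\ge0$ let $G_t$ be obtained from $G$ by contracting all edges with $u(e)\le t$. The other edges are kept, even if they become loops or parallel edges. Put $A_t=\{e\in A:u(e)>t\}$, and let $\kappa_t(A)+1$ be the number of components of $(V(G_t),A_t)$. By the greedy algorithm, a minimum connector $T$ of $A$ satisfies $|T_t|=\kappa_t(A)$ for all $t$. Therefore $m_u(A)=\int_0^\infty\kappa_t(A)\,dt$.

The *cyclomatic number* of a graph is the number of edges, minus the number of vertices, plus the number of components. For $(V(G_t),A_t)$ it equals $\nu_t(A)=|A_t|+\kappa_t(A)-\kappa_t(\emptyset)$, and it lies between $0$ and $n$. Define

$$\nu_u(A)=\int_0^\infty\nu_t(A)\,dt=u(A)+m_u(A)-m_u(\emptyset). \tag{4}$$

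We write $\otimes$ for the symmetric difference. Whenever an even set $P$ with a connector $T$ is compared with another set $P'=P\otimes Z$, we split $Z$ into

$$Y=Z\cap P,\qquad S=Z\cap T,\qquad D=Z\setminus(P\cup T). \tag{5}$$

The main step is an unweighted statement. Its proof uses the classical cyclic structure of two-edge cuts (Dinits et al., 1976) and the counting argument for four-edge-connected graphs that underlies Jaeger (1979).

**Lemma 1** *Let $P$ be an even set in a connected multigraph, let $T$ be an inclusion-minimal connector of $P$, and let $\nu$ denote the cyclomatic number. One can find in polynomial time a set $K\subseteq P$ such that*

$$\nu(P')-\nu(P)\le |D|-\tfrac14|Y\cap K|\quad\text{for every set }P', \tag{6}$$

$$\nu(P')-\nu(P)\ge -|D|-|Y\cap K|\quad\text{for every even set }P'. \tag{7}$$

**Proof.** Let $H$ be the connected spanning subgraph with edge set $P\cup T$. The edges of $T$ are bridges of $H$. Every edge of $P$ lies on a cycle, a loop being counted as a cycle. Partition $P$ into *classes*, two edges being in the same class if they lie on exactly the same cycles of $H$.

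Consider a class $C$ with $k$ edges. Once one of them is deleted, the others lie on no cycle. Thus $H-C$ has $k$ components. Contracting these components in $H$ gives a connected bridgeless graph with $k$ vertices and $k$ edges, that is, a cycle.

Fix a root vertex, and let $R(C)$ be the component of $H-C$ that contains it. *Mark* the edges of $C$ having an end in $R(C)$. Every class has one or two marked edges. Let $K$ be the set of all marked edges.

We need the following fact.

$(*)$ *If $C\ne C'$ are classes, then $C'$ lies in $R(C)$ or $C$ lies in $R(C')$.*

Take $e\in C$ and $f\in C'$. We first find a cycle through $f$ that avoids $e$. Some cycle contains exactly one of the two edges. If it contains $e$, take any cycle through $f$. Either this second cycle avoids $e$, or its symmetric difference with the first one contains a cycle through $f$ that avoids $e$.

A cycle through $f$ that avoids $e$ contains all of $C'$ and no edge of $C$. Hence $C'$ lies in a single component of $H-C$, and symmetrically $C$ lies in a single component of $H-C'$. Now take a shortest path in $H$ from the root to an end of an edge of $C\cup C'$. It uses no edge of $C\cup C'$. If it reaches an edge of $C'$, then $C'$ lies in $R(C)$. Otherwise $C$ lies in $R(C')$. This proves $(*)$.

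To prove (6), form $Y_0\subseteq Y$ by choosing one edge of $Y$ from each class that meets $Y$. Then $|Y_0|\ge|Y\cap K|/2$. Let $H-Y_0$ have $h$ components.

Suppose that $h\ge2$. The edges of $H$ leaving a component all belong to $Y_0\subseteq P$. Their number is positive, and it is even because $P$ is even. It is not 2, since two edges forming a cut are in the same class. So it is at least 4, and $h\le|Y_0|/2$. For $h\ge2$, and trivially for $h=1$, we obtain

$$\nu(P)-\nu(P\setminus Y)\ \ge\ \nu(P)-\nu(P\setminus Y_0)=|Y_0|-(h-1)\ \ge\ \tfrac12|Y_0|\ \ge\ \tfrac14|Y\cap K|.$$

Adding the bridges $S$ to $P\setminus Y$ creates no cycle, and adding $D$ raises $\nu$ by at most $|D|$. This gives (6).

To prove (7), note that deleting edges of one class from any subgraph of $H$ lowers $\nu$ by at most 1. Since $P'\supseteq P\setminus Y$, the difference $\nu(P)-\nu(P')$ is at most the number of classes that meet $Y$. Call such a class *bad* if none of its marked edges belongs to $Y$. It suffices to show that there are at most $|D|$ bad classes.

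The set $Z$ is even, so the subgraph $Y\cup S=Z\setminus D$ of $H$ has at most $2|D|$ vertices of odd degree. It therefore decomposes into cycles and at most $|D|$ paths. A cycle that meets a class contains the whole class, including a marked edge. Hence every bad class meets one of the paths.

Suppose that one of the paths meets a bad class $C$. It does so in an unmarked edge, whose ends are outside $R(C)$. The only edges of $H$ leaving $R(C)$ are the marked edges of $C$, and the path avoids them. So the path is disjoint from $R(C)$. By $(*)$ it cannot meet two different bad classes. ■

**Example**

Take a chain of $k$ polygons, each with many edges. The $i$-th polygon contains an edge $v_{i-1}v_i$, and consecutive polygons share only the vertex $v_i$. Add the edge $v_0v_k$, and let $P$ consist of all the polygons.

Removing a whole polygon lowers $\nu$ by only 1. The exchange along the cycle $v_0v_1\dots v_k$ removes just one edge from each polygon, yet it lowers $\nu$ by $k-1$. A linear estimate that treated all edges of a polygon alike could not describe both exchanges. With root $v_0$, the set $K$ contains the two edges of the $i$-th polygon at $v_{i-1}$, and both exchanges are estimated within a constant factor.

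**Theorem 1** *Let $P$ be even and let $T$ be a minimum connector of $P$ for the weights $u$. One can compute in polynomial time numbers $q(e)\in[0,u(e)]$, $e\in P$, such that*

$$-q(Y)-u(D)\ \le\ \nu_u(P')-\nu_u(P)\ \le\ u(D)-\tfrac14q(Y), \tag{8}$$

*or, equivalently,*

$$u(T\setminus S)+u(Y)-q(Y)-2u(D)\ \le\ m_u(P')\ \le\ u(T\setminus S)+u(Y)-\tfrac14q(Y). \tag{9}$$

*The upper bounds hold for every $P'\subseteq E$, and the lower bounds for every even $P'$.*

**Proof.** Contraction preserves evenness. So $P_t$ is even in $G_t$, and so is $P'_t$ when $P'$ is even. The set $T_t$ is a connector of $P_t$ with $\kappa_t(P)$ edges, hence a minimal one.

Apply Lemma 1 to each of the at most $n+1$ different graphs $G_t$, obtaining sets $K_t\subseteq P_t$. Let $q(e)$ be the length of $\{t\ge0:e\in K_t\}$. Integrating (6) and (7) over $t$ gives (8). The form (9) follows from (4), since $m_u(P)=u(T)$ and $u(P')-u(P)=u(S)+u(D)-u(Y)$. ■

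## 3. Certified tours

By (4), the objective in (3) equals $2\nu_u(P)-u(P)$ plus a constant. The two envelopes in (8) differ by a factor of 4 in the coefficient of $q$. We compensate by decreasing $8\nu_u(P)-u(P)$ instead of the true objective. The upper envelope drives the search, and the lower envelope proves optimality when the search stops. This is a non-oblivious local search in the sense of Khanna et al. (1998).

**Theorem 2** *For positive integer weights $w$ one can find, in time polynomial in $n$ and $\max_e w(e)$, a tour $x$ and weights $c$ with $w\le c\le 11w$ such that $x$ is optimal for $c$. Moreover, $w\cdot x$ is at most twice the weight of a minimum spanning tree.*

**Proof.** Let $\Phi(P)=8\nu_w(P)-w(P)$, and start with $P=\emptyset$. Given $P$, compute a minimum connector $T$ and the numbers $q$ of Theorem 1. Then minimize over even sets $Z$ the linear function

$$\ell(Z)=w(Y)-2q(Y)-w(S)+7w(D).$$

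If the minimum is negative, replace $P$ by $P\otimes Z$ and repeat. Otherwise stop.

By the upper bound in (8), $\Phi(P\otimes Z)-\Phi(P)\le\ell(Z)$. So the integer $\Phi(P)$ decreases at every step. It starts at 0, and by (4),

$$\Phi(P)=7\nu_w(P)+m_w(P)-m_w(\emptyset)\ge-m_w(\emptyset).$$

There are therefore at most $m_w(\emptyset)$ steps.

At the end put $x=x(P,T)$. Let $c=w$ on $P\cup T$ and $c=11w$ elsewhere. For any even set $P'=P\otimes Z$, the inequality $m_c\ge m_w$ and the lower bound in (9) give

$$\begin{aligned}
c(P')+2m_c(P')&\ge\big[w(P)-w(Y)+w(S)+11w(D)\big]\\
&\quad+2\big[w(T)-w(S)+w(Y)-q(Y)-2w(D)\big]\\
&=c\cdot x+\ell(Z)\ \ge\ c\cdot x .
\end{aligned}$$

By (3), $x$ is optimal for $c$. Finally,

$$w\cdot x=2m_w(\emptyset)+2\nu_w(P)-w(P)\le2m_w(\emptyset)+\Phi(P)\le 2m_w(\emptyset).\qquad ■$$

The factor 11 corresponds to $\delta=5/6$. Rational weights can first be rounded up to multiples of $\varepsilon\min_e w(e)/11$. This gives the factor $11+\varepsilon$ in time polynomial in the input size, $1/\varepsilon$, and the ratio of the largest weight to the smallest.

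When that ratio is exponential, the light edges cannot simply be rounded away, because (2) must also hold for exchanges among them. Changes on light edges may in turn provoke changes on heavier ones. We prevent such cascades by processing each range of weights twice, with two different thresholds. A similar device was used by Caragiannis et al. (2011) for congestion games.

**Theorem 3** *For arbitrary positive rational weights $w$ one can find in polynomial time a tour $x$ and weights $c$ with $w\le c\le322w$ such that $x$ is optimal for $c$.*

**Proof.** Scale $w$ to integers. Put $N=10^7n^2$, and for $j\ge0$ let

$$s_j=N^{-j}\max_e w(e),\qquad E_j=\{e:w(e)\le s_j\},\qquad L_j=E_j\setminus E_{j+1}.$$

Let $E_{-1}=E$ and $L_{-1}=\emptyset$, and let $J$ be the first index with $E_J=\emptyset$.

*The algorithm.* We maintain weights $u$, initially $w$, and an even set $P$, initially empty. The connector $T$ is always the greedy one. That is, the edges are ordered by $u$, with ties broken by a fixed numbering, and $e\in T$ exactly when its ends are not joined by $P$ together with the edges preceding $e$. Increasing weights outside $P\cup T$ does not change $T$.

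For an even set $Z$ write

$$\Delta u=u(P\otimes Z)-u(P),\qquad \Delta m_u=m_u(P\otimes Z)-m_u(P).$$

There are phases $j=0,\dots,J$. In phase $j$ let $b(t)=36$ for $t<s_j$ and $b(t)=9$ for $t\ge s_j$. With the sets $K_t$ from the proof of Theorem 1, define

$$\Phi_j(P)=\int_0^\infty b(t)\nu_t(P)\,dt-u(P),\qquad
\ell(Z)=\int_0^\infty b(t)\Big(|D_t|-\tfrac14|Y\cap K_t|\Big)dt-\Delta u .$$

The function $\ell$ is linear, and $\Phi_j(P\otimes Z)-\Phi_j(P)\le\ell(Z)$ by (6). While some even $Z\subseteq E_{j-1}$ satisfies

$$\ell(Z)+\tfrac1{16}u(Z\cap L_{j-1})\le-s_{j+1}, \tag{10}$$

we replace $P$ by $P\otimes Z$. When no such $Z$ remains, we close the phase by multiplying $u$ by 7 on $L_j\setminus(P\cup T)$. Thus $w\le u\le7w$ always, and $u=w$ on $E_j$ until phase $j$ is closed.

The lower bound in (8) says that $-q(Y)\le\Delta u+\Delta m_u+u(D)$. Since $9\le b\le36$, every even $Z$ satisfies

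$$\ell(Z)\le36u(D)-\tfrac94q(Y)-\Delta u\le\tfrac14\big(5\Delta u+9\Delta m_u+153u(D)\big). \tag{11}$$

If $Z\subseteq E_j$, then only values $t<s_j$ contribute to $\ell(Z)$, and

$$\ell(Z)=36u(D)-9q(Y)-\Delta u\le8\Delta u+9\Delta m_u+45u(D). \tag{12}$$

*Length of a phase.* We claim that $\Phi_j$ falls by at most $73ns_j$ during phase $j$. For $j=0$ this is clear, as $\Phi_0(\emptyset)=0$ and $\Phi_0\ge-ns_0$.

Let $j\ge1$. Let $(P,T)$ be the state at the start of phase $j$, and let $P\otimes Z$ be any later state in that phase. Then $Z\subseteq E_{j-1}$. Denote by $v$ the weights used in phase $j-1$. The set $Z$ avoids $L_{j-2}$, and it failed the test (10) at the end of phase $j-1$. By (12),

$$8\Delta v+9\Delta m_v+45v(D)>-s_j .$$

Closing phase $j-1$ gives $\Delta u=\Delta v+6v(D\cap L_{j-1})$. It also gives $\Delta m_u\ge\Delta m_v$, because $u\ge v$ and $m_u(P)=m_v(P)$. Hence

$$8\Delta u+9\Delta m_u>-s_j-45v(D\cap E_j)\ge-46ns_j .$$

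Up to an additive constant, $\Phi_j(P)=8u(P)+9m_u(P)+27\int_0^{s_j}\nu_t(P)\,dt$. The last term lies in $[0,27ns_j]$, and the claim follows.

By (10), phase $j$ has at most $73nN$ steps, so the algorithm is polynomial. Moreover, every edge whose membership in $P$ changes in phase $j$ satisfies

$$w(e)\le16\cdot73\,ns_j=1168\,ns_j. \tag{13}$$

*The final state.* Fix a nonempty even set $Z$. Choose $j\in\{1,\dots,J\}$ such that $Z\subseteq E_{j-1}$ and $Z$ meets $L_{j-1}$. Then $u(Z)>s_j$ at all times. We follow the quantity

$$g=5\Delta u+9\Delta m_u+153u(D)+\tfrac14u(Z)$$

as $P$, $T$ and $u$ change. When the steps of phase $j$ end, $g>-4s_{j+1}$ by (10) and (11). Closing this phase only increases weights outside $P\cup T$, so it does not decrease $g$.

Put $\xi=8176\,ns_{j+1}$, and from now on call an edge *light* if $u(e)\le\xi$. By (13), in later phases $P$ and $u$ change only on edges with $7w(e)\le\xi$. So the set of light edges stays fixed, and all these changes are confined to it. By the greedy rule, $T$ also changes only on light edges. For $t\ge\xi$ the numbers $\kappa_t(P)$ and $\kappa_t(P\otimes Z)$ do not change.

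Consequently each of $u(P)$, $u(P\otimes Z)$, $m_u(P)$, $m_u(P\otimes Z)$, $u(D)$ and $u(Z)$ changes in total by at most $n\xi$. At the end of the algorithm,

$$g>-4s_{j+1}-182\,n\xi>-\tfrac14s_j>-\tfrac14u(Z).$$

Write $P'=P\otimes Z$ and $h=m_u(P')-u(T\setminus S)=\Delta m_u+u(S)$. The last inequality becomes

$$9h-\tfrac92u(Y)-\tfrac72u(S)+\tfrac{317}2u(D)>0. \tag{14}$$

*The weights.* Put $x=x(P,T)$. Let $c=u$ on $T$, $c=\frac97u$ on $P$, and $c=46u$ elsewhere. Then $w\le c\le322w$. Any connector $A$ of $P'$ has $A\cap T\subseteq T\setminus S$, so

$$c(A)\ge\tfrac97u(A)-\tfrac27u(T\setminus S)\ge u(T\setminus S)+\tfrac97h .$$

It follows that

$$c(P')+2m_c(P')-c\cdot x\ \ge\ \tfrac{18}7h-\tfrac97u(Y)-u(S)+46u(D).$$

The right side is at least $2/7$ of the left side of (14), hence positive. By (3), $x$ is optimal for $c$. ■

**Corollary 1** *Let $w$ be a rational metric on a finite set of at least three points. One can find in polynomial time a metric $d$ with $w\le d\le322w$ and a Hamiltonian cycle that is optimal for $d$. For an integer metric the factor 11 is achieved in time polynomial in the number of points and the largest distance.*

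**Proof.** Apply Theorem 3 or Theorem 2 to the complete graph, and let $d$ be the shortest path metric of $c$. Since $c\ge w$ and $w$ is a metric, $w\le d\le c$. Shortcut $x$ to a Hamiltonian cycle $F$, so that $d(F)\le c\cdot x$. Any Hamiltonian cycle $F'$ expands along shortest paths to a tour $x'$ with $c\cdot x'=d(F')$. Hence $d(F)\le c\cdot x\le c\cdot x'=d(F')$. ■

## 4. Bounds for the accuracy radius

Let $x^o$ be an optimal tour for $w$. For another tour $x$ put

$$\alpha(x)=w\cdot(x-x^o)^+,\qquad\rho(x)=w\cdot(x^o-x)^+.$$

These are the added and the removed weight. Let $\sigma\ge1$ be the infimum of $\alpha(x)/\rho(x)$ over tours with $\rho(x)>0$, and let $\sigma=\infty$ if there are none.

The tour $x^o$ is optimal throughout $B_\delta(w)$ exactly when $(1-\delta)\alpha(x)\ge(1+\delta)\rho(x)$ for all $x$. Its accuracy radius $r$ therefore satisfies

$$1-r=\frac2{\sigma+1}. \tag{15}$$

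This is the formula of Libura (2000, Theorem 2), written for solutions with multiplicities.

**Corollary 2** *If an optimal tour has accuracy radius greater than $321/323$, then the algorithm of Theorem 3 returns it. For integer weights, the algorithm of Theorem 2 returns it if its radius exceeds $5/6$.*

**Proof.** By (15), $\sigma>\gamma$, where $\gamma=322$ or $\gamma=11$ respectively. By (2), the returned tour has $\alpha(x)\le\gamma\rho(x)$. This forces $\rho(x)=\alpha(x)=0$. ■

These instances need not be stable as Hamiltonian cycle problems. For example, two long unit-weight cycles with a common vertex give $r$ close to 1, while their shortest path metric has several optimal Hamiltonian cycles.

The envelopes also give two-sided bounds on the radius, without any list of $k$-best solutions. The guarantee concerns $1-r$, so it is informative when the radius is large.

**Theorem 4** *Given an optimal tour in an undirected graph with positive rational weights, one can in polynomial time either establish that $r=1$, or compute a lower and an upper bound on $1-r$ whose ratio is at most 36.*

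**Proof.** Scale $w$ to integers. By optimality, $x^o=x(P,T)$ for some even $P$ and connector $T$. For an integer $k\ge1$ let $u=w$ on $P\cup T$ and $u=w/k$ elsewhere. Say that $k$ *passes* if $T$ is a minimum connector of $P$ for $u$ and, with $q$ from Theorem 1,

$$k\big(q(Y)+w(S)\big)\le w(Y)+w(D)\quad\text{for every even }Z. \tag{16}$$

This can be tested in polynomial time.

*If $k$ does not pass, then $\sigma<4k$.* If $T$ is not minimum, then some $e\in T$ can be exchanged for an edge $f\notin P\cup T$ with $w(f)<k\,w(e)$. In that case $\sigma<k$.

Otherwise take $Z$ violating (16), and let $A$ be a minimum connector of $(P\cup T)\setminus Y$ for $u$. The upper bound in (9), applied to the set $(P\cup T)\setminus Y$, gives $u(A)\le w(Y)-q(Y)/4$. Equivalently,

$$w(Y\setminus A)\ge\tfrac14q(Y)+\tfrac1k\,w(A\setminus Y).$$

The vector $x=\mathbf 1_{P\otimes Z}+2\cdot\mathbf 1_{T\setminus S}+2\cdot\mathbf 1_A$ is a tour with $\rho(x)=w(S)+w(Y\setminus A)$. Moreover,

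$$\alpha(x)\le w(Y)+w(D)+2w(A\setminus Y)<k\big(q(Y)+w(S)\big)+2w(A\setminus Y)\le4k\rho(x).$$

*If $k$ passes, then $\sigma\ge(k-2)/6$.* Lowering multiplicities does not increase $\alpha/\rho$, so it suffices to consider tours $x=x(P\otimes Z,A)$. With $A_0=A\setminus(P\cup T)$ we have

$$\rho(x)=w(S)+w(Y\setminus A)+2w\big(T\setminus(S\cup A)\big),$$

$$\alpha(x)=w(Y\cap A)+w(D)+2w(A_0).$$

The lower bound in (9), together with $u(A)\ge m_u(P\otimes Z)$, yields

$$w(Y\setminus A)+w\big(T\setminus(S\cup A)\big)\le q(Y)+\tfrac1k\big(2w(D)+w(A_0)\big).$$

Combining this with (16), we get

$$k\rho(x)\le2w(Y)+6w(D)+2w(A_0)\le2\rho(x)+6\alpha(x),$$

as claimed.

*Choice of $k$.* If $\sigma$ is finite, then $\sigma\le2w(E)$. So if $k=12w(E)+3$ passes, then $r=1$. If $k=1$ does not pass, then $1\le\sigma<4$. In the remaining case, bisection finds a value $k$ that passes while $k+1$ does not. Then

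$$\max\{1,(k-2)/6\}\le\sigma<4(k+1).$$

The ratio of these bounds is at most 36, and (15) completes the proof. ■

## 5. Lower bounds for the perturbation factor

Problem (1) can be approximated within a factor slightly below $3/2$ (Karlin et al., 2021), and its directed version within a constant factor (Svensson et al., 2020). Finding certified tours is harder in both cases. The first reduction below uses the calculation by which Jain et al. (2002) obtained the same constant for the $k$-median problem.

**Theorem 5** *Unless P = NP, no polynomial algorithm finds a $\gamma$-certified tour*

*(i) in undirected graphs with unit weights, for a constant $\gamma<1+2/e$;*

*(ii) in strongly connected directed graphs, with tours understood as directed closed walks, for any constant $\gamma$.*

**Proof.** (i) We use the theorem of Feige (1998) in the form given by Feige et al. (2004). Fix $\varepsilon>0$. Given a family of $k$-element subsets of a ground set with $pk$ elements, it is NP-hard to distinguish the following cases:

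- (a) some $p$ of the sets cover the ground set;
- (b) for every $y\le2p$, any $y$ of the sets leave at least a fraction $(1-1/p)^y-\varepsilon$ of the elements uncovered.

We may assume that $k$ is large, by duplicating elements, and that $p$ is large, since otherwise enumeration decides the instance. We may also assume that every element belongs to some set. Choose $\varepsilon$ and $k$ so that $k(1+2/e-4\varepsilon)>\gamma(k+1)$.

For $i=1,\dots,p$ take vertices $a_i,b_i$. For each set of the family, join $a_i$ to $b_i$ by a path whose $k$ inner vertices are labeled by the elements of that set. The edges of these paths form the *core*.

A *wire* is a new path with $\Lambda$ edges, where $\Lambda>\gamma p(k+1)+\gamma+1$. Join $b_i$ to $a_{i+1}$ by a wire, cyclically in $i$. For each element, join all vertices with its label in a cycle of wires.

Suppose that (a) holds. Traversing every wire once, and one path of the cover for each $i$, gives a tour $x'$ with $p(k+1)$ core edges. Let $x$ be optimal for some $c$ with $1\le c\le\gamma$.

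The multiplicities of $x$ along a wire have equal parity, and at most one of them is zero. An odd wire contributes at least 0 to $c\cdot(x-x')$. An even wire contributes at least $\Lambda-1-\gamma>\gamma p(k+1)$, while the core contributes at least $-\gamma p(k+1)$. Therefore all wires are odd, and $x$ has total multiplicity at most $\gamma p(k+1)$ on the core.

By parity, each core path is now entirely odd or entirely even, and for each $i$ at least one path is odd. Let $zp$ be the number of odd paths, so that $1\le z\le\gamma<2$. Suppose that their sets leave $U$ elements uncovered. The wire cycles of these elements meet only even core edges. Connectivity thus requires at least $U$ such edges of multiplicity at least 2. Hence

$$zp(k+1)+2U\le\gamma p(k+1).$$

If $U$ obeyed the bound in (b), then for large $p$ we would have $U\ge pk(e^{-z}-2\varepsilon)$. Since $z+2e^{-z}\ge1+2/e$ for $z\ge1$, the left side would be at least $pk(1+2/e-4\varepsilon)$, a contradiction. So in case (a) the tour exhibits a collection of sets that refutes (b), and this can be checked in polynomial time.

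(ii) Take a strongly connected directed graph on $p$ vertices, and give its arcs weight 1. Split every vertex into an entry and an exit, joined by an arc of weight greater than $\gamma p$. Every tour uses each of these heavy arcs at least once.

If the original graph is Hamiltonian, then for any $c$ with $w\le c\le\gamma w$, a tour that repeats a heavy arc costs more than a Hamiltonian cycle. Every $\gamma$-certified tour is then a Hamiltonian cycle. ■

## 6. Conclusions

For undirected closed walks, and hence for the metric traveling salesman problem, a bounded relative inaccuracy of the weights is enough to make exact optimization possible. One can always find in polynomial time a tour that is optimal for weights consistent with the estimates. The reason is that, around any even set, the cost of restoring connectivity lies between two linear functions, and linear functions over even sets can be minimized by matching. The same envelopes give polynomial bounds for the accuracy radius.

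Several gaps remain. For closed walks with polynomially bounded integer weights, the best factor lies between $1+2/e$ and 11, assuming P ≠ NP. We do not know whether 11 can be attained in polynomial time for arbitrary weights, and the constant 322 has not been optimized. Theorem 5 concerns perturbations of the edges of a given graph, and we have not extended it to the arbitrary metric perturbations allowed in Corollary 1. Finally, Theorem 4 gives no guarantee for small radii.
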